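\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openquestion}[theorem]{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\kTSN}{\ensuremath{k\textsf{-TSN}}}
\newcommand{\kDTSN}{\ensuremath{k\textsf{-DTSN}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PP}{\ensuremath{\mathsf{P}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator*{\Ser}{\mathsf{series}}
\DeclareMathOperator*{\Par}{\mathsf{parallel}}

\title{Hardness of Temporal Steiner Network Problems\\
without Parallel Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

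\begin{document}
\maketitle

\begin{abstract}
In the $k$-\textsf{Temporal Steiner Network} problem, one seeks a cheapest
subgraph meeting $k$ connectivity demands, each of which may use only the edges
present at its own time. Khodaverdian, Weitz, Wu, and Yosef showed that the
undirected and directed versions are \NP-hard to approximate within
$k-\epsilon$, for all fixed $k\ge2$ and $\epsilon>0$. Their proof rests on
Feige's $k$-prover system, and hence on both the PCP theorem and Raz's parallel
repetition theorem. We give a short proof from the PCP theorem alone. It builds
two series-parallel graphs from a formula, substitutes them into each other's
edges, and counts shared edges.

The original theorem also asserts hardness when the union of the directed graphs
over all times is acyclic. That assertion is false unless $\PP=\NP$, because
this case is solvable in polynomial time for fixed $k$. We prove the corrected
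form, in which the graph at each individual time is acyclic.
\end{abstract}

\section{Introduction}

Steiner problems ask how much can be saved by letting several connections share
edges. When each connection is confined to its own set of edges, it is \NP-hard
to tell whether the connections can share everything or almost nothing. The
purpose of this paper is to give an elementary account of how such an extreme
gap arises from an arbitrarily small constant one. We begin with the two lines
of work on which the argument builds.

\paragraph{Temporal Steiner problems.}
Khodaverdian, Weitz, Wu, and Yosef~\cite{KWWY} (see also~\cite{WKWY}) introduced
these problems to model protein interaction networks that change over time. They
proved a tight lower bound of $k-\epsilon$ for $k$ demands, by a reduction from
\textsf{Label Cover} on $k$-partite hypergraphs. The hardness of that problem
comes from Feige's $k$-prover system~\cite{Feige}, whose analysis uses the PCP
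theorem~\cite{AS,ALMSS} and the parallel repetition theorem~\cite{Raz}.

Direct reductions from satisfiability, with the variables in one graph and the
clauses in another, have also been used. Fluschnik et al.~\cite{FNSZ} give one
for a multistage path problem. Kakimura, Madarasi, Matuschke, and
Varga~\cite{KMMV} study the present problem under the name of simultaneous
paths, and obtain $\mathsf{APX}$-hardness for two demands in this way.

\paragraph{Amplification by substitution.}
Replacing every edge of a graph by a copy of a graph is a familiar way to
enlarge a hardness gap. Karger, Motwani, and Ramkumar~\cite{KMR} used it for
longest paths, and Kasperski and Zieli\'nski~\cite{KZ} for min-max shortest
paths. Carlson, Makarychev, and Mosenzon~\cite{CMM} apply it, on top of Feige's
system, to shortest paths with vector costs. We use the same operation and
follow their notation.

\medskip
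The problem we consider is the following~\cite{KWWY}.

\begin{quote}
$k$-\textsf{Temporal Steiner Network} (\kTSN)

\textbf{Input:}
\begin{enumerate}
\item Undirected graphs $G_t=(V,E_t)$ for $t\in[T]$, called \emph{frames}, and
nonnegative weights on the edges of the \emph{underlying graph}
$(V,\bigcup_t E_t)$.
\item \emph{Demands} $(a_i,b_i,t_i)\in V\times V\times[T]$ for $i\in[k]$.
\end{enumerate}

\textbf{Output:} A subgraph of the underlying graph, of least total weight, that
contains an $a_i$--$b_i$ path of $G_{t_i}$ for every $i$.
\end{quote}

In the directed version, \kDTSN, the frames and the paths are directed.

\subsection{Our Results}

In Section~\ref{sec:hardness} we give a new proof of the main theorem
of~\cite{KWWY}, in the following form.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix an integer $k\ge2$ and a constant $\epsilon>0$. Approximating either \kTSN{}
or \kDTSN{} within a factor of $k-\epsilon$ is \NP-hard. This remains true when
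all weights are $0$ or $1$, the demands are $(a,b,1),\dots,(a,b,k)$, and every
frame is series-parallel apart from isolated vertices. For \kDTSN, every frame
can also be taken to be acyclic.
\end{theorem}

The bound is tight, since buying a shortest path for each demand costs at most
$k$ times the optimum.

The only result our proof assumes is the PCP theorem, with an unspecified
constant gap. It needs no parallel repetition, no multi-prover system, and no
bound on the number of occurrences of a variable. Two ideas are retained from
the earlier proof. The gadgets and their shared ``contact edges'' are those
of~\cite{KWWY}, specialized to a 3-CNF formula. Giving each of $k$ parties its
own pattern of clause and variable roles is Feige's idea~\cite{Feige}. Our
contribution is to combine these roles by substitution. The work of the parallel
repetition theorem is then done by a two-line count (Lemma~\ref{lem:product}).

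Theorem~\ref{thm:main} departs from the statement in~\cite{KWWY} in one respect.
That statement claims hardness of \kDTSN{} even when the \emph{underlying} graph
is acyclic. We do not prove this claim, and it is false unless $\PP=\NP$:

\begin{proposition}[{cf.\ \cite[Theorem 3.3]{KMMV}}]\label{prop:dag}
For every fixed $k$, instances of \kDTSN{} whose underlying graph is acyclic can
be solved exactly in polynomial time.
\end{proposition}

Section~\ref{sec:acyclic} includes a proof. It also shows that the construction
of~\cite{KWWY}, whose frames are acyclic like ours, can have cycles in its
underlying graph.

\section{Preliminaries}

We use the PCP theorem in its standard form for 3-CNF formulas.

\begin{theorem}[PCP theorem \cite{AS,ALMSS}]\label{thm:pcp}
There is a constant $\delta\in(0,1)$ for which it is \NP-hard to tell apart the
following two kinds of CNF formulas $\varphi$ with $m$ clauses, each on three
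distinct variables:
\begin{itemize}
\item (YES instance) Some assignment satisfies all clauses.
\item (NO instance) Every assignment falsifies at least $\delta m$ clauses.
\end{itemize}
\end{theorem}

All of our gadgets are graphs of the following kind.

\begin{definition}[Networks, routes, overlap]
A \emph{network} is a directed multigraph with a source, a sink, and pairwise
distinct edge labels, built from single edges by two operations:
\begin{itemize}
\item \emph{series composition}, which identifies the sink of each part with the
source of the next;
\item \emph{parallel composition}, which identifies the sources of all parts,
and likewise their sinks.
\end{itemize}
A \emph{route} is the set of labels on a simple path from source to sink. The
\emph{overlap} $\ov(N,N')$ of two networks is the maximum of $|P\cap P'|$ over
routes $P$ of $N$ and $P'$ of $N'$.
\end{definition}

Networks are acyclic. Since the parts of a composition meet only at their
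sources and sinks, routes obey two rules. The routes of a series composition are
the unions of one route from each part, and the routes of a parallel composition
are the routes of its parts. Both rules also hold for simple paths that ignore
edge directions. By induction, \emph{a network has the same routes whether it is
viewed as directed or undirected}. This lets us treat \kTSN{} and \kDTSN{}
together.

\section{Hardness of Temporal Steiner Problems}\label{sec:hardness}

\subsection{Overview of the Reduction}

Each frame will be a network, and a solution will pay once for every label that
it uses. We therefore want $k$ networks, with routes all of the same size, that
have a common route in the YES case and tiny pairwise overlaps in the NO case. A
formula readily gives two networks whose overlap in the NO case falls short of a
full route by a small constant fraction. The next operation turns this into what
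we need.

\begin{definition}[Substitution]
For networks $N$ and $M$, obtain $N\otimes M$ by replacing each edge of $N$ with
its own copy of $M$, running from the tail of the edge to its head. In the copy
that replaces the edge labeled $e$, each label $f$ is renamed $(e,f)$.
\end{definition}

Thus $N\otimes M$ is built just as $N$ is, starting from copies of $M$ in place
of single edges. So it is a network, and by the two rules its routes are exactly
the sets
\begin{equation}\label{eq:routes}
\bigcup_{e\in P}\{e\}\times P_e,
\qquad\text{where $P$ is a route of $N$ and each $P_e$ is a route of $M$.}
\end{equation}

\begin{lemma}\label{lem:product}
For all networks $N,N',M,M'$,
\[
\ov(N\otimes M,\;N'\otimes M')\le\ov(N,N')\cdot\ov(M,M').
\]
\end{lemma}

\begin{proof}
Two routes of the form~\eqref{eq:routes} share exactly
$\sum_{e\in P\cap P'}|P_e\cap P'_e|$ labels. This sum has at most $\ov(N,N')$
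terms, each at most $\ov(M,M')$.
\end{proof}

\begin{example}
Let $N$ consist of two parallel paths with labels $\{1,2\}$ and $\{3,4\}$, and
let $M$ consist of two parallel paths with labels $\{1,3\}$ and $\{2,4\}$.
Routes have size $2$ and the overlap is $1$, so a route from each network costs
$3/2$ times as much as a single route. For $N\otimes M$ and $M\otimes N$, routes
have size $4$ and the overlap is still $1$. The ratio has grown to $7/4$.
\end{example}

\subsection{A Small Gap for Two Demands}

Let $\gamma=1-\delta/3<1$, where $\delta$ is the constant of
Theorem~\ref{thm:pcp}.

\begin{lemma}\label{lem:base}
From a formula $\varphi$ as in Theorem~\ref{thm:pcp}, one can construct in
polynomial time two networks $A$ and $B$ on the same set $X$ of $21m$ labels,
all of whose routes have size $h=3m$, such that:
\begin{itemize}
\item if $\varphi$ is a YES instance, then $A$ and $B$ have a common route;
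\item if $\varphi$ is a NO instance, then $\ov(A,B)\le\gamma h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ consist of the triples $(C,\alpha,x)$, where $C$ is a clause, $\alpha$
is one of the seven satisfying assignments to the variables of $C$, and $x$ is a
variable of $C$ (written $x\in C$). Letting a triple stand for a single edge
with that label, define
\[
A=\Ser_{C}\ \Par_{\alpha}\ \Ser_{x\in C}\ (C,\alpha,x),
\qquad
B=\Ser_{x}\ \Par_{\beta\in\{0,1\}}\ \Ser_{C\ni x}\
\Par_{\alpha:\,\alpha(x)=\beta}\ (C,\alpha,x).
\]
Here $x$ ranges over variables that occur in $\varphi$, and series compositions
are taken in any order. Each triple appears exactly once in each network. No
composition is empty, because a clause can be satisfied whatever the value of
one of its variables.

A route of $A$ chooses a satisfying assignment $\alpha_C$ for each clause $C$,
and consists of the triples $(C,\alpha_C,x)$. A route of $B$ chooses a value
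$\sigma(x)$ for each variable $x$, and then, for each $C\ni x$, one triple
$(C,\alpha,x)$ with $\alpha(x)=\sigma(x)$. Either kind of route has one label
for each of the $3m$ pairs $(C,x)$ with $x\in C$.

If $\sigma$ satisfies $\varphi$, the triples $(C,\sigma|_C,x)$ form a route of
both networks. Now let $\varphi$ be a NO instance. Take any route of $A$, with
choices $\alpha_C$, and any route of $B$, with assignment $\sigma$. Whenever
$\sigma$ falsifies $C$, some $x\in C$ has $\alpha_C(x)\ne\sigma(x)$, and then
$(C,\alpha_C,x)$ lies in the first route but not in the second. This happens for
at least $\delta m$ clauses, so the routes share at most
$3m-\delta m=\gamma h$ labels.
\end{proof}

\subsection{Inapproximability for General \textit{k}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a constant integer $r\ge1$ with $\binom k2\gamma^{2r}<\epsilon$, and let
$L=kr$. Given $\varphi$, take $A$ and $B$ from Lemma~\ref{lem:base}. For
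$t\in[k]$, define
\[
F_t=N_{t,1}\otimes N_{t,2}\otimes\cdots\otimes N_{t,L},
\qquad
N_{t,i}=
\begin{cases}
B&\text{if } i\equiv t\pmod k,\\
A&\text{otherwise,}
\end{cases}
\]
with the product evaluated from left to right. Each $F_t$ has label set $X^L$,
and by~\eqref{eq:routes} all of its routes have size $W=h^L$.

\medskip\noindent\emph{The instance.}
Draw $F_1,\dots,F_k$ with a common source $a$, a common sink $b$, and no other
common vertices. For each $z\in X^L$, create a \emph{contact edge} $p_z\to q_z$
of weight $1$ on two new vertices. Form the frame $G_t$ by replacing each edge
$u\to v$ of $F_t$, labeled $z$, with the path
\[
u\to p_z\to q_z\to v,
\]
whose first and last edges have weight $0$. The demands are $(a,b,t)$ for
$t\in[k]$. For \kTSN, drop the directions. The instance has $O(k(21m)^L)$
vertices and edges, and is built in polynomial time since $L$ is constant.

No label is repeated within $F_t$, so $G_t$ is just $F_t$ with every edge
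subdivided twice, together with isolated vertices. In particular, it is
series-parallel, and acyclic in the directed case. A feasible subgraph contains
a simple $a$--$b$ path of each frame. Conversely, the union of any such $k$
paths is feasible, and its weight is the number of distinct contact edges on
them. Hence, in both the directed and the undirected problem,
\[
\OPT=\min\bigl\{\,|P_1\cup\dots\cup P_k| :
P_t\text{ is a route of }F_t\text{ for each }t\,\bigr\}.
\]

\medskip\noindent\emph{YES instances.}
Let $S$ be a common route of $A$ and $B$. By~\eqref{eq:routes}, $S^L$ is a route
of every $F_t$. Therefore $\OPT=W$.

\medskip\noindent\emph{NO instances.}
Let $s\ne t$. For $2r$ indices $i$, one of $N_{s,i},N_{t,i}$ is $A$ and the
other is $B$, so their overlap is at most $\gamma h$. For the other indices both
are $A$, and their overlap is $h$. Repeated use of Lemma~\ref{lem:product} gives
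$\ov(F_s,F_t)\le\gamma^{2r}W$. So for every choice of routes,
\[
|P_1\cup\dots\cup P_k|
\;\ge\;\sum_t|P_t|-\sum_{s<t}|P_s\cap P_t|
\;\ge\;kW-\binom k2\gamma^{2r}W
\;>\;(k-\epsilon)W.
\]

A $(k-\epsilon)$-approximation algorithm thus returns weight at most
$(k-\epsilon)W$ on YES instances, and more than that on NO instances. By
Theorem~\ref{thm:pcp}, telling these apart is \NP-hard.
\end{proof}

\section{The Acyclic Special Case}\label{sec:acyclic}

This section is not needed for Theorem~\ref{thm:main}. It explains why
acyclicity must refer to the frames and not to their union.

Two acyclic frames may visit their shared edges in opposite orders. This happens
in the reduction of~\cite[Theorem~3.2]{KWWY}. Apply it to a satisfiable
\textsf{Label Cover} instance with the two edges $e=(u_1,v_2)$ and
$f=(u_2,v_1)$. A satisfying labeling selects a merged contact edge for each of
them. The first frame follows the order $u_1,u_2$, so it has a path from the
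contact edge of $e$ to that of $f$. The second follows the order $v_1,v_2$, so
it has a path back. The underlying graph therefore contains a directed cycle.

Proposition~\ref{prop:dag} shows that no reduction can avoid such cycles unless
$\PP=\NP$. The result is due to Kakimura et al.~\cite{KMMV}, in the language of
simultaneous paths. For completeness we prove it, by the pebbling method of
Fortune, Hopcroft, and Wyllie~\cite{FHW}.

\begin{proof}[Proof of Proposition~\ref{prop:dag}]
Let $v_1,\dots,v_n$ be a topological order of the underlying graph. Place token
$i$ on $a_i$ for each $i\in[k]$, and play $n$ rounds. In round $j$, every token
$i$ that stands on $v_j$ must move along an edge of $G_{t_i}$, unless $v_j=b_i$.
All other tokens stay put. The cost of the round is the total weight of the
distinct edges used in it.

The plays that end with each token $i$ on $b_i$ correspond exactly to the
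choices of an $a_i$--$b_i$ path in $G_{t_i}$ for each $i$. An edge leaving $v_j$
can be used only in round $j$, so the cost of a play equals the weight of the
union of its paths. A cheapest play is a shortest path in the graph whose
$(n+1)n^k$ nodes record the number of rounds played and the positions of the
tokens. For fixed $k$, it can be found in polynomial time.
\end{proof}

Letting $k$ be part of the input does not rescue the claim. Split the demands
into groups of at most two, solve each group exactly, and take the union. Each
group costs at most $\OPT$, so on acyclic underlying graphs this achieves ratio
$\lceil k/2\rceil\le k-1$ in polynomial time, for all $k\ge2$.

\section{Discussion}

It is worth seeing why parallel repetition can be avoided. A route of $F_t$
resembles a prover who answers $L$ questions one after another. Its choice at
each level of the substitution depends only on the labels at earlier levels, and
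two routes share a label of $X^L$ only if they agree at every level. The graph
thus enforces \emph{sequential} repetition, for which the success probabilities
simply multiply. A \textsf{Label Cover} instance shows a prover all of its
questions at once, and so gives up this structure.

The argument also leaves a natural question. With an acyclic underlying graph
and $k$ part of the input, solving groups of constant size $c$ gives ratio
$\lceil k/c\rceil$, while ratio $(1-\epsilon)\ln k$ is
\NP-hard~\cite[Theorem~2.7]{KMMV}.

\begin{openquestion}
When the underlying graph is acyclic and $k$ is part of the input, does \kDTSN{}
have a polynomial-time $O(k^{1-\eta})$-approximation for some constant $\eta>0$?
\end{openquestion}

\end{document}
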